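# Instance-Wise Sample Complexity of Calibrating Black-Box Lipschitz Perception Maps for Safe Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to bound the error of a perception map with probability $1-\alpha$ at each state of a workspace. Yang, Pappas, Mangharam, and Lindemann obtain such a bound by conformal prediction on a grid, and they ask for a more sample-efficient scheme. We determine how much can be saved when the workspace is a cube in $\mathbb R^n$ and the sensor and perception map form a black box with a known Lipschitz bound. For every individual system for which this bound is loose by a factor of three, we bound the expected number of calls from below by an explicit integral over states and error quantiles. The integral is exact up to a factor depending only on $n$. It is attained by a procedure that knows and controls the noise and is tuned to the system, yet remains valid for all other systems. Without this knowledge, a conformal procedure that only replays noise seeds attains the integral at a slightly smaller $\alpha$, up to a logarithmic factor that cannot be removed. The grid is optimal in order for an error-free map. On other systems, every scheme that draws fresh noise loses a factor of order $1/\alpha$.

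## 1 Introduction

Learned perception maps are a common source of state estimates in autonomous systems. A controller can compensate for their errors if it is given an error bound. The states that it will visit are not known in advance, so the bound should hold at each state of the workspace.

Yang et al. [1] construct such a bound without assumptions on the shape of the noise distribution. They apply conformal prediction at every point of an $\epsilon$-net, take the largest quantile, and add a Lipschitz correction. This takes at least about $1/\alpha$ samples per point. Their safety guarantee over $m$ sampling periods is $(1-\alpha)^m$, so long missions require small $\alpha$ and large datasets. They leave the reduction of this cost open.

In this paper, we determine the cost separately for each system. Let $L$ be the available Lipschitz bound, $\rho$ the error bound to be certified, and $E_s(x)$ the $(1-s)$-quantile of the error at state $x$. With $v_n$ the volume of the unit ball, the cost on $\mathcal X=[0,1]^n$ is governed by

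$$
I_\alpha=\frac1\alpha\int_\alpha^1\!\int_{\mathcal X}\left(1+\frac1{v_n}\Big(\frac{L}{\rho-E_s(x)}\Big)^{n}\right)dx\,ds .
$$

A uniform grid pays for the worst state and the worst quantile, whereas $I_\alpha$ averages over both. The saving over quantiles comes from using one noise value at several states. Nevertheless, $I_\alpha$ does not depend on how the errors at different states are correlated.

Our contributions are as follows, with constants that depend on $n$:

- We prove that every valid black-box procedure needs order $I_\alpha$ expected queries to certify $\rho$, on every system for which $L$ is loose by a factor of three. We match this bound when the noise is known and controllable, and we extend both bounds to every success probability above $\alpha$.
- Under the same looseness condition, we prove a second lower bound for procedures that draw fresh noise, including that of [1]. It can exceed $I_\alpha$ by a factor of order $1/\alpha$.
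- For unknown but replayable noise, we give one conformal algorithm that needs $O(I\log I)$ queries, where $I=I_{(1-\eta)\alpha}$ for any fixed $\eta\in(0,1/2]$. An example shows that the logarithm is necessary.

## 2 Related Work

**Calibration for perception-based control:** Measurement robust control barrier functions [2] turn error bounds into safety guarantees. The grid method of [1], also presented in the survey [3], supplies these bounds under stochastic noise. Later works calibrate over regions or rollouts [4, 5], so their guarantees refer to a distribution of trajectories. A minimax lower bound for the related task of sampling-based reachability appears in [6]. To our knowledge, no instance-wise lower bound was known for the guarantee of [1].

**Conditional coverage:** Distribution-free coverage at every point is essentially impossible without regularity [7]. Finite-sample rates for localized conformal prediction under smoothness are given in [8]. Those works use passively collected data, while our procedures choose their queries.

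**Certified Lipschitz optimization:** The closest results concern deterministic functions. The integral $\int(\max f-f(x)+\epsilon)^{-n}dx$ governs the cost of certifying a maximum. This was shown by Hansen, Jaumard, and Lu [9] in one dimension, and by Bachoc, Cesari, and Gerchinovitz [10] in general, up to a logarithmic factor. Our inner integral is theirs, and we borrow their use of hidden bumps and the tree search of [11]. Noisy extensions treat means [12] and quantiles [13] from independent evaluations. The integral over quantile levels is new here, as is the argument that charges each query to states and quantiles without a logarithmic loss.

**Reusing noise:** Sharing random inputs across parameters is standard in parametric integration [14]. Refining only those samples whose position relative to a threshold is undecided is the selective refinement of Elfverson, Hellman, and Målqvist [15]. Our conformal algorithm uses both ideas.

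## 3 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm and $z_+:=\max(z,0)$. Logarithms are natural, and $\alpha\in(0,1/2]$.

### 3.1 System Model

The workspace is $\mathcal X=[0,1]^n$. A sensor map $p$ and a perception map $\hat q$ produce the estimate and error

$$
G(x,\delta):=\hat q(p(x,\delta)),\qquad e(x,\delta):=\|G(x,\delta)-x\|,\qquad \delta\sim\mathcal D .
$$

The *seed* $\delta$ takes values in a Euclidean space. We take $\mathcal D$ to be atomless, which can be arranged by appending an unused uniform coordinate. Any state dependence of the noise is part of $p$. The proof of [1, Proposition 1] also relies on such a representation, since it compares two states at the same $\delta$.

Let $L_G:=1+\sup_\delta\operatorname{Lip}G(\cdot,\delta)$, so that $e(\cdot,\delta)$ is $L_G$-Lipschitz. We are given a number $L$, and we call a measurable map $G$ *admissible* if $L_G\le L$. In [1], $L=\mathcal L_p\mathcal L_{\hat q}+1$, where $\mathcal L_p$ and $\mathcal L_{\hat q}$ are Lipschitz constants of $p$ and $\hat q$. No regularity in $\delta$ is assumed.

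### 3.2 Calibration Problem

A *procedure* makes queries $(x,\delta)$ and receives $G(x,\delta)$. It may be adaptive and randomized. After an almost surely finite number $M$ of queries, it returns $\bar E\in[0,\infty]$. We distinguish two kinds of access.

- **Known noise.** The procedure knows $\mathcal D$ and may choose $\delta$ freely.
- **Unknown noise.** The simulator holds hidden i.i.d. seeds $\delta_1,\delta_2,\ldots$, which the procedure selects by index and may reuse.

For each fixed $\mathcal D$, the second kind is a special case of the first.

**Definition 1.** A procedure is *valid* if, for every admissible $G$ and every $x\in\mathcal X$,

$$
\operatorname{Prob}\big(e(x,\delta)\le\bar E\big)\ge1-\alpha, \tag{1}
$$

where the probability is over the calibration and a new draw $\delta\sim\mathcal D$. With unknown noise, (1) must hold for every $\mathcal D$.

This is the guarantee of [1, Proposition 1].

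**Definition 2.** A procedure is *non-selective* if, for each $j$, the seed of the $j$th query has law $\mathcal D$ conditionally on that query being made and on its state.

This covers every procedure that uses a fresh seed for each query, even at adaptively chosen states. It also covers every list of states and seed indices that is fixed in advance. The grid method of [1] is non-selective.

**Problem 1.** Given $G$, $\mathcal D$, a target $\rho>0$, and $\kappa\in(\alpha,1]$, find the least expected number of queries with which a valid procedure returns $\bar E\le\rho$ on $G$ with probability at least $\kappa$.

### 3.3 Conformal Prediction and Quantile Surfaces

**Lemma 1** ([16, Lemma 1]). *Let $Z,Z_1,\ldots,Z_N$ be i.i.d. real random variables, and suppose that $r:=\lceil(N+1)(1-\alpha)\rceil\le N$. The $r$th smallest value $Z^{(r)}$ among $Z_1,\ldots,Z_N$ satisfies $\operatorname{Prob}(Z\le Z^{(r)})\ge1-\alpha$.*

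For $s\in(0,1)$, define the quantile surface

$$
E_s(x):=\min\{z:\operatorname{Prob}(e(x,\delta)>z)\le s\}.
$$

It is nonincreasing in $s$ and $L_G$-Lipschitz in $x$. Let $\varphi(g):=1+v_n^{-1}(L/g)^n$ for $g>0$, and let $\varphi(g):=\infty$ for $g\le0$. Define

$$
W_s:=\int_{\mathcal X}\varphi\big(\rho-E_s(x)\big)\,dx,\qquad I_a:=\frac1a\int_a^1W_s\,ds. \tag{2}
$$

An observed error of $\rho-g$ shows that, for this seed, the error is at most $\rho$ on a ball of radius $g/L$. Thus $W_s$ measures how many such balls are needed to cover one quantile surface. Since $W_s\ge1$, we have $aI_a\ge1-a$.

## 4 The Cost of Calibrating a Perception Map

### 4.1 Lower Bounds for Individual Systems

The following bounds apply even to a procedure that was designed for the system at hand.

**Theorem 1.** *Let $L_G\le L/3$. Suppose that a valid procedure, with known or unknown noise, returns $\bar E\le\rho$ on $G$ with probability at least $\kappa>\alpha$. Then, on $G$,*

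$$
\mathbb E M\ \ge\ \tfrac14\,6^{-n}\,\kappa\,I_{\alpha/\kappa}. \tag{3}
$$

*If the procedure is non-selective, then also, for every $s\in(\alpha/\kappa,1)$,*

$$
\mathbb E M\ \ge\ 6^{-n}\Big(\kappa-\frac\alpha s\Big)\frac{W_s}{s}. \tag{4}
$$

*Proof.* See Appendix. ∎

Intuitively, any set of seeds with probability above $\alpha$ could hide a violation near any state. The procedure must therefore inspect every such set at every state. Seeds whose error is close to $\rho$ can hide a violation in a small ball, which makes them expensive. A non-selective procedure cannot direct its queries at these seeds. For $\kappa=1$ and $\alpha<1/2$, it pays order $W_{2\alpha}/\alpha$.

**Remark 1.** Some looseness in $L$ is necessary. Let $G(x,\delta)=-(L-1)x$ and $\rho=L\sqrt n$. Then $e=L\|x\|$, and $W_s=\infty$ because of the corner $(1,\ldots,1)$. However, the conformal quantile at the origin plus $L\sqrt n$ is a valid bound, and it equals $\rho$. We have not optimized the factor three.

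### 4.2 A Matching Procedure for Known Noise

For a dyadic cube $K\subseteq\mathcal X$ with side $2^{-k}$ and center $x_K$, define

$$
d_K:=L\sqrt n\,2^{-k-1},\qquad U_K(\delta):=e(x_K,\delta)+d_K,\qquad P_K:=\operatorname{Prob}(U_K>\rho).
$$

For admissible $G$, Lipschitz continuity gives

$$
e(x,\delta)\le U_K(\delta)\ \text{ for }x\in K,\qquad U_{K'}(\delta)\le U_K(\delta)\ \text{ for each child }K'\text{ of }K. \tag{5}
$$

**Lemma 2.** *Let $G$ be admissible and $s,a\in(0,1)$. At most $9^nW_s$ dyadic cubes satisfy $P_K>s$. Moreover, $\sum_K(P_K-a)_+\le9^naI_a$.*

*Proof.* See Appendix. ∎

**Theorem 2.** *Let $G$ be admissible, $\kappa\in(\alpha,1]$, and $I_{\alpha/\kappa}<\infty$. There is a valid known-noise procedure, depending on $G$, that returns $\rho$ on $G$ with probability $\kappa$ and satisfies*

$$
\mathbb E M\le2\cdot19^n\,\kappa\,I_{\alpha/\kappa}.
$$

*For $\kappa=1$ and $W_\alpha<\infty$, a non-selective version uses at most $2\cdot19^nW_\alpha/\alpha$ queries.*

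*Proof.* See Appendix. ∎

For known noise and $L_G\le L/3$, the answer to Problem 1 is therefore $\kappa I_{\alpha/\kappa}$, up to factors depending only on $n$. The procedure uses a model of $G$ to decide where each seed should be checked. A wrong model can make it return $\infty$, but cannot invalidate (1).

### 4.3 A Conformal Procedure for Unknown Noise

We next remove all prior knowledge except $L$.

> **Algorithm 1.** The inputs are a target $\rho$, a budget $B$, and a number of seeds $N\ge1/\alpha$. Let $r$ be as in Lemma 1.
>
> 1. Start with the cube $\mathcal X$ and the list $\{1,\ldots,N\}$.
> 2. To process a cube $K$, query $(x_K,\delta_i)$ for each $i$ in its list. Let $S_K$ contain those $i$ with $U_K(\delta_i)>\rho$.
> 3. If $|S_K|>N-r$, split $K$ and process each child with the list $S_K$.
> 4. Return $\rho$ if no cube remains. Return $\infty$ as soon as more than $B$ queries would be needed.

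**Theorem 3.** *Algorithm 1 is valid. Moreover, let $\eta\in(0,1/2]$, $\gamma\in(0,1/4]$, and $N=\lceil48\alpha^{-1}\eta^{-2}\log(B/\gamma)\rceil$. The algorithm returns $\rho$ with probability at least $1-\gamma$ on every admissible system for which*

$$
B\ \ge\ 200\cdot19^n\,\eta^{-3}\,I_{(1-\eta)\alpha}\,\log(B/\gamma). \tag{6}
$$

*Proof.* See Appendix. ∎

**Remark 2.** The target need not be chosen in advance. For fixed seeds, the set of required queries grows as $\rho$ decreases. One can therefore try a finite decreasing list of targets, reuse all answers, and return the last target certified within the budget. The proof of Theorem 3 shows that the output is valid. For each listed $\rho$ that satisfies (6), the output is at most $\rho$ with probability at least $1-\gamma$.

The logarithm in (6) cannot be avoided when the noise is unknown.

**Proposition 1.** *Let $L\ge12$ and $\alpha\le1/4$. There are a system with $L_G\le L/3$ and a target $\rho$ with the following properties. First, $I_{\alpha/2}\le C_n/\alpha$, where $C_n$ depends only on $n$. Second, every valid unknown-noise procedure with budget $B$ that returns $\bar E\le\rho$ with probability at least $3/4$ has*

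$$
B\ge\frac{\log(1/\alpha)}{28\alpha}.
$$

*Proof.* See Appendix. ∎

### 4.4 Use in the Sampled-Data Controller

Assume the hypotheses of [1, Theorem 1], with safe set $\mathcal C\subseteq\mathcal X$, speed bound $\bar F$, and barrier margin $\Delta>\rho$. Use the sampling period $(\Delta-\rho)/\bar F$. The proof of that theorem shows the following. If the state is safe at a sampling time and the error at that time is at most $\rho$, then the state stays safe until the next sampling time.

**Proposition 2.** *Let $x(0)\in\mathcal C$, and let the runtime seeds be i.i.d. with law $\mathcal D$ and independent of the calibration. Deploy this controller exactly when a valid procedure returns $\bar E\le\rho$. For admissible $G$, the probability that it is deployed and leaves $\mathcal C$ within $m$ periods is at most $1-(1-\alpha)^m$.*

*Proof.* See Appendix. ∎

## 5 Analytical Examples

**Homogeneous errors:** Suppose that $L_G\le L/3$ and that the error has the same law at every state. The table gives orders for small $\alpha$, with constants depending on $n$. The third column is (4) with $s=2\alpha$ and $\kappa\ge3/4$. The last column holds for all $a\in[\alpha/2,2\alpha]$.

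| Error law | Target $\rho$ | Non-selective lower bound | $I_a$ |
|---|---|---|---|
| Zero | Any | $\frac1\alpha\big(1+(\frac L\rho)^n\big)$ | $\frac1\alpha\big(1+(\frac L\rho)^n\big)$ |
| Exponential, mean $\sigma$ | $\sigma\log\frac4\alpha$ | $\frac1\alpha\big(1+(\frac L\sigma)^n\big)$ | $\frac1\alpha\big(1+(\frac{L}{\sigma\log(1/\alpha)})^n\big)$ |
| Uniform on $[0,\sigma]$, $n\ge2$ | $\sigma$ | $\frac1\alpha\big(1+(\frac L{\sigma\alpha})^n\big)$ | $\frac1\alpha+(\frac L{\sigma\alpha})^n$ |

The entries follow from (2), since the gaps $\rho-E_s$ are $\rho$, $\sigma\log(4s/\alpha)$, and $\sigma s$, respectively. For the second row, split the integral at $s=\sqrt\alpha$.

In the first row, the method of [1] with $\epsilon=\rho/L$ and $\lceil1/\alpha\rceil$ samples per point is optimal in order. In the last row, with $L/\sigma$ fixed, non-selective procedures need order $\alpha^{-n-1}$ queries. Algorithm 1 needs only $O(\alpha^{-n}\log(1/\alpha))$.

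**Localized errors:** Let $e(x,\delta)=(\sigma-\frac L6\|x-x_0\|)_+$ with $x_0\in\mathcal X$, and let $\rho=\sigma+\tau$. Fix $L$ and $\sigma$, and let $\tau\to0$. The method of [1] returns at least $\sigma+\frac56L\epsilon$, so it needs order $\alpha^{-1}\tau^{-n}$ samples. Integration in polar coordinates gives $I_{\alpha/2}=O(\alpha^{-1}\log(1/\tau))$.

## 6 Conclusion

We characterized the cost of certifying an error bound at each state of a cube, for black-box systems whose Lipschitz bound is loose by a factor of three. With known noise, the characterization is exact up to factors exponential in the dimension. With unknown but replayable noise, our bounds differ by a change in the level $\alpha$ and by a logarithm that is sometimes necessary. The lower bounds do not cover methods that inspect the internal structure of the perception map. How much such methods can save remains open.

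## References

[1] S. Yang, G. J. Pappas, R. Mangharam, and L. Lindemann, "Safe perception-based control under stochastic sensor uncertainty using conformal prediction," *IEEE CDC*, 2023. arXiv:2304.00194.

[2] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, "Guaranteeing safety of learned perception modules via measurement-robust control barrier functions," *CoRL*, 2020.

[3] L. Lindemann, Y. Zhao, X. Yu, G. J. Pappas, and J. V. Deshmukh, "Formal verification and control with conformal prediction," *IEEE Control Systems*, 45(6), 2025.

[4] T. Waite, Y. Geng, T. Turnquist, I. Ruchkin, and R. Ivanov, "State-dependent conformal perception bounds for neuro-symbolic verification of autonomous systems," 2025.

[5] N. Jahanshahi and M. Chen, "Control barrier–value functions under partial observability: Safety guarantees via conformal prediction," arXiv:2608.13819, 2026.

[6] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

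[7] V. Vovk, "Conditional validity of inductive conformal predictors," *ACML*, 2012.

[8] A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov, "Beyond marginal validity: Finite-sample guarantees for localized conformal prediction," arXiv:2608.06206, 2026.

[9] P. Hansen, B. Jaumard, and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research*, 16(2), 1991.

[10] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *NeurIPS*, 2021.

[11] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," *NeurIPS*, 2011.

[12] É. de Montbrun and S. Gerchinovitz, "Certified multifidelity zeroth-order optimization," *SIAM/ASA Journal on Uncertainty Quantification*, 2024.

[13] L. Torossian, A. Garivier, and V. Picheny, "X-armed bandits: Optimizing quantiles, CVaR and other risks," *ACML*, 2019.

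[14] S. Heinrich and E. Sindambiwe, "Monte Carlo complexity of parametric integration," *Journal of Complexity*, 15, 1999.

[15] D. Elfverson, F. Hellman, and A. Målqvist, "A multilevel Monte Carlo method for computing failure probabilities," *SIAM/ASA Journal on Uncertainty Quantification*, 2016. arXiv:1408.6856.

[16] R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas, "Conformal prediction under covariate shift," *NeurIPS*, 2019.

[17] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

## 7 Appendix

*Proof of Theorem 1:* Let $a:=\alpha/\kappa$ and $g(x,\delta):=\rho-e(x,\delta)$. We say that a query $(y,\delta)$ *touches* $x$ if

$$
\tfrac{2L}{3}\|y-x\|\le g(x,\delta).
$$

For a measurable set $A$ of seeds, let $\nu_x(A)$ be the expected number of queries, in the run on $G$, that touch $x$ and have $\delta\in A$. Then $\nu_x$ is a measure.

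**Step 1: Every large set of seeds is inspected.** Fix $x$ and a set $A$ with $\mathcal D(A)=s>0$. Let $w(\delta)$ be the unit vector along $G(x,\delta)-x$, or a fixed unit vector if this difference vanishes. For $\theta>0$, define

$$
G_\theta(y,\delta):=G(y,\delta)+\mathbf 1_A(\delta)\Big(g(x,\delta)+\theta-\tfrac{2L}3\|y-x\|\Big)_+w(\delta).
$$

This system is admissible, because $L_{G_\theta}\le L/3+2L/3$. For $\delta\in A$, its error at $x$ is

$$
e(x,\delta)+(g(x,\delta)+\theta)_+\ge\rho+\theta.
$$

By validity, the procedure returns $\bar E\le\rho$ on $G_\theta$ with probability at most $\alpha/s$.

Run the procedure on $G$ and $G_\theta$ with the same randomness. The runs agree unless the run on $G$ makes a query with $\delta\in A$ and $\frac{2L}3\|y-x\|<g(x,\delta)+\theta$. This event therefore has probability at least $\kappa-\alpha/s$. The run is finite, so as $\theta\downarrow0$ these events decrease to the event that a query with $\delta\in A$ touches $x$. Hence

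$$
\nu_x(A)\ge\kappa-\alpha/s=\kappa(1-a/s). \tag{7}
$$

Suppose that $\lambda:=s/a>1$, and choose a positive integer $k$ with $|k-\lambda/2|\le1/2$. Split $A$ into $k$ sets of equal probability and apply (7) to each. This gives

$$
\nu_x(A)\ge\kappa\,\frac{k(\lambda-k)}{\lambda}\ge\kappa\,\frac{\lambda^2-1}{4\lambda}\ge\kappa\,\frac{\lambda-1}4 .
$$

Thus, for every measurable $A$,

$$
\nu_x(A)\ge\frac{\kappa}{4a}\big(\mathcal D(A)-a\big)_+. \tag{8}
$$

**Step 2: Integration over quantiles.** Apply (8) to the sets $A_z:=\{\delta:\varphi(g(x,\delta))>z\}$. We obtain

$$
\begin{aligned}
\int\varphi(g(x,\delta))\,\nu_x(d\delta)&=\int_0^\infty\nu_x(A_z)\,dz\\
&\ge\frac\kappa{4a}\int_0^\infty\big(\mathcal D(A_z)-a\big)_+dz\\
&=\frac\kappa{4a}\int_a^1\varphi\big(\rho-E_s(x)\big)\,ds.
\end{aligned} \tag{9}
$$

For the last equality, note that $s\mapsto\varphi(\rho-E_s(x))$ is nonincreasing and, for uniform $s$, has the law of $\varphi(g(x,\delta))$. It therefore exceeds $z$ on an initial interval of length $\mathcal D(A_z)$.

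**Step 3: Each query has bounded total weight.** We claim that every $(L/3)$-Lipschitz function $f:\mathcal X\to\mathbb R$ and every $y\in\mathcal X$ satisfy

$$
\int_{\mathcal X}\mathbf 1\Big\{\tfrac{2L}3\|y-x\|\le f(x)\Big\}\,\varphi(f(x))\,dx\le6^n. \tag{10}
$$

Wherever the indicator equals one, we have $|f(x)-f(y)|\le f(x)/2$. It follows that

$$
\tfrac23f(y)\le f(x)\le2f(y),\qquad \|x-y\|\le3f(y)/L.
$$

If $f(y)\le0$, the indicator vanishes almost everywhere. Otherwise, the integral is at most

$$
1+v_n\Big(\frac{3f(y)}L\Big)^n\cdot\frac1{v_n}\Big(\frac{3L}{2f(y)}\Big)^n=1+(9/2)^n\le6^n.
$$

Now apply (10) to each query $(y,\delta)$ with $f=g(\cdot,\delta)$. Tonelli's theorem and (9) give

$$
6^n\,\mathbb EM\ge\int_{\mathcal X}\int\varphi(g(x,\delta))\,\nu_x(d\delta)\,dx\ge\frac\kappa4I_a,
$$

which is (3).

**Step 4: Non-selective procedures.** Let $f:=\rho-E_s$, which is $(L/3)$-Lipschitz. Let $\mu(x)$ be the expected number of queries whose state $y$ satisfies $\frac{2L}3\|y-x\|\le f(x)$.

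The event $\{e(x,\delta)\ge E_s(x)\}$ has probability at least $s$, so it contains a set $A$ of probability exactly $s$. On $A$ we have $g(x,\delta)\le f(x)$. Non-selectivity therefore gives $\nu_x(A)\le s\mu(x)$, and (7) yields $\mu(x)\ge(\kappa-\alpha/s)/s$. By (10),

$$
6^n\,\mathbb EM\ge\int_{\mathcal X}\mu(x)\varphi(f(x))\,dx\ge\Big(\kappa-\frac\alpha s\Big)\frac{W_s}s.\qquad\blacksquare
$$

*Proof of Lemma 2:* Let $H(s)$ be the number of cubes with $P_K>s$. We may assume $W_s<\infty$, so that $f:=\rho-E_s$ is positive almost everywhere.

If $K$ has side $2^{-k}$ and $P_K>s$, then $E_s(x_K)>\rho-d_K$. Hence $f(x)<2d_K=L\sqrt n\,2^{-k}$ for all $x\in K$. Almost every $x$ lies in one cube of each size, so

$$
H(s)\le\int_{\mathcal X}\ \sum_{k\ge0:\ 2^k<L\sqrt n/f(x)}2^{kn}\,dx\le2\int_{\mathcal X}\Big(\frac{L\sqrt n}{f(x)}\Big)^ndx\le2v_nn^{n/2}W_s.
$$

The standard estimate $v_nn^{n/2}\le(2\pi\exp(1))^{n/2}\le4.14^n$ gives $H(s)\le9^nW_s$. The second claim follows from $\sum_K(P_K-a)_+=\int_a^1H(s)\,ds$. ∎

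*Proof of Theorem 2:* Let $a:=\alpha/\kappa$. Throughout, $U_K$ and $P_K$ refer to the given system $G$. Write $K^+$ for the parent of $K$. For the root, set $U_{K^+}:=\infty$ and $P_{K^+}:=1$.

By (5), the event $\{U_{K^+}>\rho\ge U_K\}$ has probability $P_{K^+}-P_K$. Since $\mathcal D$ is atomless, we can choose

$$
T_K\subseteq\{U_{K^+}>\rho\ge U_K\}\quad\text{with}\quad\mathcal D(T_K)=(P_{K^+}-a)_+-(P_K-a)_+.
$$

We take $T_K=\emptyset$ when this probability is zero.

Consider the following test. Draw $N=\lceil1/a\rceil$ independent seeds, and query $(x_K,\delta_i)$ whenever $\delta_i\in T_K$. Return $\rho$ if each observed error is at most the corresponding $\rho-d_K$, and return $\infty$ otherwise.

On $G$, the test always returns $\rho$. Its queries do not depend on the answers. By Lemma 2, their expected number is

$$
N\sum_K\mathcal D(T_K)\le\frac2a\Big(1-a+2^n\sum_K(P_K-a)_+\Big)\le2(1+18^n)I_a\le2\cdot19^nI_a.
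$$

In particular, the number of queries is almost surely finite.

To bound the miscoverage, fix $x$ and a chain of dyadic cubes $\mathcal X=K_0\supset K_1\supset\cdots$ containing it. The sets $T_{K_k}$ are disjoint by (5). The sum in Lemma 2 is finite, so $(P_{K_k}-a)_+\to0$. By telescoping, $\bigcup_kT_{K_k}$ has probability $1-a$.

Now run the test on any admissible system, with error $e'$, and let $s:=\operatorname{Prob}(e'(x,\delta)>\rho)$. If $s\le a$, the miscoverage at $x$ is at most $a$. If $s>a$, then with probability at least $s-a$ a seed both lies in some $T_{K_k}$ and has $e'(x,\delta)>\rho$. By (5) for $e'$, such a seed makes the test return $\infty$. The miscoverage is then at most

$$
s\exp(-N(s-a))\le s\exp(1-s/a)\le a.
$$

The final procedure runs the test with probability $\kappa$ and otherwise returns $\infty$ without queries. Its miscoverage is at most $\kappa a=\alpha$, and it has the stated success probability and cost.

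For the non-selective version with $\kappa=1$, query all $N$ seeds at every $x_K$ with $T_K\ne\emptyset$, and ignore the additional answers. Each such cube is the root or has $P_{K^+}>\alpha$. By Lemma 2, there are at most $1+18^nW_\alpha\le19^nW_\alpha$ of them. ∎

*Proof of Theorem 3:* By (5), every processed cube satisfies

$$
S_K=\{i\le N:U_K(\delta_i)>\rho\}.
$$

We use this formula to define $S_K$ for all dyadic cubes. Then $|S_K|$ is binomial with mean $NP_K$.

If the algorithm returns $\rho$, each $x$ lies in a cube with $|S_K|\le N-r$. At least $r$ of the errors $e(x,\delta_i)$ are then at most $\rho$. Thus the output is always at least the $r$th smallest of these errors, and Lemma 1 proves validity.

For the second claim, let

$$
a:=(1-\eta)\alpha,\qquad b:=(1-\eta/2)\alpha,\qquad\Lambda:=\log(B/\gamma)\ge1.
$$

Call $K$ *heavy* if $P_K>b$. A heavy cube satisfies $P_K\le\frac b{b-a}(P_K-a)\le\frac2\eta(P_K-a)$. Using Lemma 2, $1\le2aI_a$, and $Na\le49\eta^{-2}\Lambda$, we get

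$$
\begin{aligned}
M_0:=N+2^{n+1}N\sum_{K\text{ heavy}}P_K&\le NaI_a\Big(2+\frac{4\cdot18^n}\eta\Big)\\
&\le196\cdot19^n\eta^{-3}I_a\Lambda\le B.
\end{aligned}
$$

Let $\mathcal K$ consist of the root and the children of heavy cubes. This is a deterministic family, and it contains all heavy cubes by (5). Since $2NP_K\ge1$ for heavy $K$, we have $|\mathcal K|\le M_0\le B$.

We use Bernstein's inequality: a binomial variable $X$ with mean $\mu$ satisfies

$$
\operatorname{Prob}(X\ge\mu+\tau)\le\exp\Big(-\frac{\tau^2}{2\mu+2\tau/3}\Big).
$$

- Suppose that $K$ is not heavy. The condition $|S_K|>N-r$ implies $|S_K|\ge\lfloor(N+1)\alpha\rfloor\ge N\alpha(1-\eta/4)$, because $N\alpha\eta\ge4$. With $\tau=N\alpha\eta/4$, its probability is at most $\exp(-N\alpha\eta^2/48)\le\gamma/B$.
- Suppose that $K$ is heavy. Then $|S_K|>2NP_K$ has probability at most $\exp(-3Nb/8)\le\gamma/B$.

With probability at least $1-\gamma$, none of these events occurs for $K\in\mathcal K$. By induction from the root, only heavy cubes are then split. The number of queries is at most $N+2^n\sum_{K\text{ heavy}}|S_K|\le M_0\le B$, so the algorithm returns $\rho$. ∎

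*Proof of Proposition 1:* Let $k:=\lceil\alpha^{-1/n}\rceil$. Divide $\mathcal X$ into $J:=k^n$ equal cubes with centers $x_j$, so that $1/\alpha\le J\le2^n/\alpha$. Set

$$
\rho:=L,\qquad\tau:=\frac L{24k},\qquad\psi_j(x):=\Big(2\tau-\frac L6\|x-x_j\|\Big)_+.
$$

The functions $\psi_j$ are positive on disjoint balls. Let the seed contain independent Bernoulli variables $\xi$, with mean $4\alpha$, and $\zeta_1,\ldots,\zeta_J$, each with mean $1/8$. For a fixed unit vector $w$, define

$$
G(x,\delta):=x+\xi\Big(\rho-\tau+\sum_j\zeta_j\psi_j(x)\Big)w.
$$

Then $L_G\le2+L/6\le L/3$. We have $E_s\le\rho-\tau$ for $s\ge\alpha/2$, and $E_s=0$ for $s\ge4\alpha$. Hence

$$
I_{\alpha/2}\le7\varphi(\tau)+\frac2\alpha\varphi(L)\le\frac{C_n}\alpha.
$$

For the lower bound we use the second moment method for mixtures [17]. Let $\mathcal D_j$ be the noise law obtained by setting $\zeta_j=1$. Under $\mathcal D_j$, the error at $x_j$ exceeds $\rho$ with probability $4\alpha$. A valid procedure then returns $\bar E\le\rho$ with probability at most $1/4$.

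The procedure uses at most $B$ seeds, which we label in order of first use. We may reveal $(\xi,\xi\zeta_1,\ldots,\xi\zeta_J)$ for $B$ seeds, since these values determine all answers. For one seed, the likelihood ratio of these values under $\mathcal D_j$ against $\mathcal D$ is $\ell_j=1-\xi+8\xi\zeta_j$. Under $\mathcal D$,

$$
\mathbb E\ell_j^2=1+28\alpha,\qquad\mathbb E\ell_j\ell_{j'}=1\quad(j\ne j').
$$

The uniform mixture of the $J$ alternatives has likelihood ratio $R=J^{-1}\sum_j\prod_{i\le B}\ell_j(\delta_i)$, so $\operatorname{Var}R\le\exp(28\alpha B)/J$. The probabilities of $\{\bar E\le\rho\}$ under $\mathcal D$ and under the mixture differ by at least $1/2$. Therefore

$$
\tfrac12\le\tfrac12\mathbb E|R-1|\le\tfrac12\sqrt{\operatorname{Var}R}.
$$

It follows that $28\alpha B\ge\log J\ge\log(1/\alpha)$. ∎

*Proof of Proposition 2:* Let $\kappa$ be the probability of deployment, and let $\bar s:=\sup_x\operatorname{Prob}(e(x,\delta)>\rho)$. Validity gives $\kappa\bar s\le\alpha$.

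Once deployed, the controller does not depend on the calibration data. From any safe state at a sampling time, the next period is safe with conditional probability at least $1-\bar s$. The probability in question is thus at most $\kappa f(\bar s)$, where $f(s):=1-(1-s)^m$. This function is increasing and concave on $[0,1]$, with $f(0)=0$. Hence

$$
\kappa f(\bar s)\le f(\kappa\bar s)\le f(\alpha).\qquad\blacksquare
$$
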